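# Bounded Capacity of Perturbative Signal-Noise Fibre Models with Band-Limited Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once deterministic distortion is compensated, signal-noise mixing makes the standard Gaussian-input rate of a fibre link peak and then fall. Sorokina, Sygletos and Turitsyn used ripple distributions to obtain rates that keep increasing with power in a perturbative model. We bound this increase. We apply their approximation, of first order in the noise and any fixed order in the nonlinearity, to the nonlinear Schrödinger equation with periodic frames, keeping the out-of-band noise. If the pulses are band-limited and an initial stretch of fibre has some distributed noise, the capacity is $\ln(1+\min(S,1/\gamma)/N)+O(1)$, uniformly in the signal power $S$, noise power $N$ and nonlinearity $\gamma$. Thus no input exceeds the Gaussian peak by more than a constant that depends on the link and the order. With rectangular pulses and no dispersion, ripples give unbounded rates. For their original first-order model with sinc pulses and full memory, we show that the gain is at most 1.51 bits per symbol, for every dispersion, as $N\to0$ with $S=o(N^{-1/2})$.

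---

The capacity of a linear Gaussian channel grows without limit with signal power [1]. In optical fibre, the usual lower bounds reach a maximum, known as the nonlinear Shannon limit [2]. Signal-noise mixing produces such a maximum even after ideal back-propagation [3]. A falling lower bound need not mean a falling capacity, as Agrell et al. showed for a finite-memory model [4]. Sorokina, Sygletos and Turitsyn [5] described signal-noise mixing by a Gaussian law whose covariance depends on the transmitted sequence. With mixtures of rings, called ripple distributions, they obtained an analytical bound near the Gaussian peak and a numerical bound that rises above it.

How high such bounds can rise was left open. The general upper bound for the split-step model is that of the linear channel [6]. For dispersion-free fibre, Kramer's bound [7] is smaller, but it still grows with power at a fixed amplifier bandwidth. Growing rates are known for several other models [8–10]. We know of no power-independent upper bound for a dispersive model of the kind used in [5]. The closest result is due to Koch, Lapidoth and Sotiriadis [11], who proved that capacity is bounded when the noise variance is a weighted sum of past symbol powers and the weights decay at most geometrically. In fibre, however, the pulses add coherently. The transmitter can cancel their tails, and it can also signal through the noise correlations.

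Here we prove that band limitation bounds the capacity at every finite perturbative order, provided the model keeps its out-of-band noise and some of its noise is distributed (Theorem 1). The proof shows that the determinant of the covariance is governed by a smoothed signal envelope, and that this envelope has a short description. For sinc pulses at first order and low noise we also give an explicit ceiling, which covers the model of [5] itself (Theorem 2).

**Band-Limited Channel Model.** Measure time in symbol periods and distance in link lengths, and absorb loss and gain into the field. The propagation equation is

$$
\partial_zE=i\beta\,\partial_t^2E+i\gamma\psi(z)|E|^2E+\eta,\qquad 0\le z\le1. \tag{1}
$$

Here $\beta$ is real, $\gamma>0$, and the power profile $\psi\ge0$ is bounded and measurable. The noise is circular Gaussian, white in time and independent along the fibre. The spectral density injected in $dz$ is $N\nu(dz)$, where $\nu$ is a probability measure. Its atoms are lumped amplifiers.

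We use periodic frames of $d$ symbols. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R/d\mathbb Z)$ and $\langle a,b\rangle=\operatorname{Re}\int_0^d a\bar b\,dt$. Let $V_\tau$ be the space of $d$-periodic trigonometric polynomials with angular frequencies in $[-\tau,\tau]$. We make two assumptions.

**(A)** The pulses $f_1,\dots,f_d$ are orthonormal and lie in $V=V_\sigma$, where $\sigma$ does not depend on $d$.

**(B)** We have $\psi(0)>0$. On some interval $[0,\delta]$ with $0<\delta\le1$, the profile $\psi$ is smooth and $\nu(dz)\ge\nu_0\,dz$ with $\nu_0>0$.

Periodized sinc and root-raised-cosine pulses satisfy (A). The uniformly distributed noise in Eq. (1) of [5] satisfies (B).

We identify the input $x\in\mathbb C^d$ with the waveform $u=\sum x_kf_k$ in $F=\operatorname{span}\{f_k\}$. Put $m=\dim_{\mathbb C}V\le1+\sigma d/\pi$. Quadratic forms and determinants are real, and are taken on $V$ unless marked with $F$. Rates are in nats unless stated otherwise.

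**Signal-Noise Interactions.** Let $D_z=e^{i\beta z\partial_t^2}$. The noiseless solution has the expansion $\sum_k\gamma^kE_k$, where

$$
E_0(z)=D_zu,\qquad
E_k(z)=i\int_0^z\psi(y)\,D_{z-y}\!\!\sum_{a+b+c=k-1}\!\!E_a(y)E_b(y)\overline{E_c(y)}\,dy. \tag{2}
$$

The receiver removes the deterministic distortion by back-propagation and then projects onto $F$.

Let $\Phi_z$ be the linearization of the noiseless flow about $u$. To first order, noise $\eta$ injected at $z$ reappears as $\Phi_z^{-1}\eta$. The flow is Hamiltonian, so $\Phi_z$ preserves $\langle ia,b\rangle$ (compare [12]). Hence $\langle\Phi_z^{-1}\eta,g\rangle=\langle i\eta,\Phi_z(ig)\rangle$. Truncating $\Phi_z(ig)$ at order $p\ge1$ in $\gamma$ gives

$$
\phi_g(z)=\sum_{k=0}^p\gamma^k\phi_{g,k}(z),\qquad
\phi_{g,k}(z)=\frac{d}{d\epsilon}E_k(z;u+i\epsilon g)\Big|_{\epsilon=0},
$$

with $\epsilon$ real. We *define* the channel of order $p$ as follows. Given $u$, the output $Y\in F$ is Gaussian with mean $u$ and

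$$
\operatorname{Var}\langle Y,g\rangle=\frac N2\,\Gamma_u(g)\quad(g\in F),\qquad
\Gamma_u(g)=\int\|\phi_g(z)\|^2\,\nu(dz). \tag{3}
$$

The form $\Gamma_u$ is defined on all of $V$. Under (B) it is positive definite, because $\phi_g(0)=ig$.

To compare with [5], take $p=1$ and put $h=ig$, $u_y=D_yu$ and $h_y=D_yh$. Then

$$
\Gamma_u(g)=\int\Big\|h+i\gamma\int_0^z\psi(y)G_yh\,dy\Big\|^2\nu(dz),\qquad
G_yh=D_{-y}\big(2|u_y|^2h_y+u_y^2\bar h_y\big). \tag{4}
$$

The two terms of $G_y$ give the matrices $\mathbf M$ and $\mathbf L$ of [5]. That paper makes two further simplifications: it merges the noise sources into one vector, and it keeps only the noise in $F$. The resulting *reduced model* has

$$
\Gamma_u^{\rm red}(g)=\Big\|h+i\gamma P\int G_yh\,\mu(dy)\Big\|^2, \tag{5}
$$

where $P$ projects onto $F$ and $\mu$ is a finite positive measure on $[0,1]$. Here we read Eq. (8) of [5] as the linearization of its Eq. (2), with the memory window covering the frame. The sign before $i\gamma$ is immaterial, since conjugating all fields and replacing $\beta$ by $-\beta$ reverses it.

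For either model, let

$$
\mathcal C_d(S)=\frac1d\sup_{\mathbb E\|X\|^2\le dS}I(X;Y),\qquad
\mathcal C(S)=\limsup_{d\to\infty}\mathcal C_d(S).
$$

The symbols may be arbitrarily dependent. Positive constants $c,C$ may change from line to line. They depend only on $p$ and on the link data $\sigma,\beta,\psi,\nu$ (or $\mu$), and never on $d,u,S,N,\gamma$.

Multiplying all fields by $\sqrt\gamma$ replaces $(\gamma,S,N)$ by $(1,\gamma S,\gamma N)$. In the four lemmas below we therefore take $\gamma=1$, and we assume (A) and (B).

**Smoothed Envelope.** Near a zero of the signal, $|u|$ alone does not control the noise, because dispersion brings in neighbouring values. For a trigonometric polynomial $U$, real $t$ and $s>0$, we use instead

$$
W_s[U](t)=\sum_{j\ge0}\frac{s^j}{j!}|U^{(j)}(t)|^2
=\frac1{\pi s}\int_{\mathbb C}|U(w)|^2e^{-|w-t|^2/s}\,d^2w. \tag{6}
$$

The equality follows from the Taylor series of $U$ at $t$. The Cauchy–Schwarz inequality applied to that series gives

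$$
|U(t+a)|^2\le e^{|a|^2/s}\,W_s[U](t),\qquad a\in\mathbb C. \tag{7}
$$

For a weight $W\ge0$, define the form $T[W](g)=\int_0^dW|g|^2dt$. The ratio $W_s[U]/|U|^2$ can be arbitrarily large. Even so, smoothing changes the determinant by only a bounded factor per dimension.

**Lemma 1.** *If $0\ne U\in V_\tau$, then*

$$
\det T[W_s[U]]\le e^{12sm(\sigma+\tau)^2}\det T[|U|^2].
$$

*Proof.* After decreasing $\tau$, we may assume $\tau=2\pi n/d$ with $n$ an integer. Put $b=\sigma+\tau$ and $W=W_s[U]$, and give $V$ the Hermitian product $\int Wg\bar h$. We first bound the Hilbert–Schmidt norm of $\Omega=-i\partial_t$ on this space.

The weight $W$ is a nonnegative element of $V_{2\tau}$. By the Fejér–Riesz theorem, $W(t)=|R(e^{2\pi it/d})|^2$ for a polynomial $R$ whose zeros lie in the closed unit disc. Adding zeros at the origin, we make its degree exactly $2n$. Set $O(t)=e^{-i\tau t}R(e^{2\pi it/d})\in V_\tau$.

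For $|w|=1\ge|a|$ and $w\ne a$, we have $\operatorname{Re}\frac{w}{w-a}\ge\frac12$. Summing over the zeros of $R$ gives $\operatorname{Im}(O'\bar O)\ge0$. Since $Og\in V_b$, Parseval's identity yields

$$
\operatorname{Im}\int Wg'\bar g\le\operatorname{Im}\int(Og)'\,\overline{Og}\le b\int W|g|^2 .
$$

Replacing $g$ by $\bar g$ gives the same bound for the negative of the left side. Thus, if $\Omega=A+iB$ with $A,B$ self-adjoint, then $\|A\|\le b$.

The eigenvalues of $\Omega$ are real, so $\operatorname{tr}A^2-\operatorname{tr}B^2=\operatorname{Re}\operatorname{tr}\Omega^2\ge0$. (This use of the trace is classical for Volterra operators [13].) For an orthonormal basis $g_1,\dots,g_m$ of the weighted space, it follows that

$$
\sum_j\int W|g_j'|^2=\operatorname{tr}A^2+\operatorname{tr}B^2\le2mb^2. \tag{8}
$$

Now consider the vector function $\mathbf U=(\sqrt{s^l/l!}\,U^{(l)})_{l\ge0}$. It satisfies $|\mathbf U|^2=W$ and $|\mathbf U'|^2=\partial_sW$. Each component of $\mathbf Ug_j$ lies in $V_b$, so $\|(\mathbf Ug_j)'\|\le b$. The real determinant is the square of the Hermitian one. By (8),

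$$
\frac d{ds}\ln\det T[W_s[U]]=2\sum_j\|\mathbf U'g_j\|^2
\le4\sum_j\big(\|(\mathbf Ug_j)'\|^2+\|\mathbf Ug_j'\|^2\big)\le12mb^2 .
$$

Integrate from $s=0$, where the series in (6) equals $|U|^2$. ∎

**Covariance Determinant.** Define

$$
T_k=T\Big[\sum_{j=0}^kW_s[u^{2j}]\Big],\qquad 0\le k\le p,
$$

so that $T_0(g)=\|g\|^2$.

**Lemma 2.** *There is an $s$, depending only on the link and $p$, such that $\|\phi_{g,k}(z)\|^2\le CT_k(g)$ for $g\in V$, $k\le p$ and $0\le z\le1$. For $0\le z\le\delta$, the same bound holds for $\partial_z^l\phi_{g,k}$ with $l\le p+1$.*

*Proof.* Let $u^*(w)=\overline{u(\bar w)}$. Call an expression *admissible of degree $n$* if it is a finite sum of terms

$$
\int_{\mathbb C^n}\prod_{j=1}^nu^{\#}(t+a_j)\,\chi(da),\qquad\text{with}\quad\int e^{c|a|^2}|\chi|(da)\le C .
$$

Each $u^\#$ is $u$ or $u^*$. The complex measure $\chi$ may depend on $z$, but not on $u$ or $d$, and the bound must be uniform in $z$.

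Admissibility is preserved, possibly with a smaller $c$, by products, conjugation and integration in $z$ against a bounded function. Cauchy's formula shows that $\partial_t$ preserves it. So does $D_z$, because for a trigonometric polynomial $v$ and a real standard normal variable $\xi$,

$$
D_zv(t)=\mathbb E\,v\big(t+\sqrt{2i\beta z}\,\xi\big).
$$

By (2), $E_k$ is admissible of degree $2k+1$. On $[0,\delta]$ so are its $z$-derivatives, by induction from $\partial_zE_k=i\beta\partial_t^2E_k+i\psi\sum E_aE_b\bar E_c$. Fix one $c$ for the finitely many expressions needed.

Differentiation in the direction $ig$ replaces one factor by $(ig)^\#$. After conjugating some shifts, each resulting integrand has modulus $|g(t+a_0)|\prod_{j=1}^{2k}|u(t+a_j)|$ for real $t$. Let $k\ge1$ and $U=u^{2k}$. By the arithmetic–geometric mean inequality, this modulus is at most the average over $j$ of $|g(t+a_0)U(t+a_j)|$.

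A shift by $a_0$ multiplies the norm of an element of $V_\tau$ by at most $e^{\tau|a_0|}$. Together with (7), this gives

$$
\|g(\cdot+a_0)U(\cdot+a_j)\|\le e^{(2k+1)\sigma|a_0|}\|g\,U(\cdot+a_j-a_0)\|
\le e^{C|a|+|a|^2/s}\,T_k(g)^{1/2}.
$$

For $k=0$ the shift estimate alone suffices. Take $s=2/c$ and integrate against $|\chi|$. ∎

Fix this $s$, and write

$$
W_u=\sum_{j=0}^pW_s[u^{2j}]\ge1+|u|^4,\qquad T_u=T_p=T[W_u].
$$

**Lemma 3.** *For every $u\in F$, we have $\Gamma_u\le CT_u$ and $\det_FT_u\le e^{Cd}\det_F\Gamma_u$.*

*Proof.* The first claim follows from Lemma 2. For the second we may assume $u\ne0$, since the two forms coincide at $u=0$. Put

$$
J(g)=\sum_{k=0}^p\|\partial_z^k\phi_g(0)\|^2 .
$$

We first compare $T_u$ with $J$. By induction in (2), $E_k=O(z^k)$, and the leading coefficients obey the recursion with $\beta=0$ and $\psi$ constant. That recursion is solved by the expansion of $ue^{i\gamma\psi(0)z|u|^2}$. Hence

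$$
E_k(z)=\frac{(i\psi(0)z)^k}{k!}|u|^{2k}u+O(z^{k+1}).
$$

Since $E_k$ is a polynomial in $u,\bar u$ with coefficients smooth in $z$, we may differentiate this expansion in $u$. Thus $\partial_z^k\phi_{g,j}(0)=0$ for $j>k$. For $k\ge1$ and $h=ig$,

$$
|\partial_z^k\phi_{g,k}(0)|=\psi(0)^k\big|(k+1)|u|^{2k}h+k|u|^{2k-2}u^2\bar h\big|\ge\psi(0)^k|u|^{2k}|g| .
$$

Lemma 2 bounds the terms with $j<k$, so

$$
T[|u|^{4k}]\le C(J+T_{k-1}). \tag{9}
$$

For forms $0<Q\le Q'$ and $R\ge0$, we have

$$
\frac{\det(Q'+R)}{\det(Q+R)}\le\frac{\det Q'}{\det Q}.
$$

Indeed, with $\Delta=Q'-Q$ the left side is $\det(I+\Delta^{1/2}(Q+R)^{-1}\Delta^{1/2})$, which decreases as $R$ increases. Apply this with $Q=T[|u|^{4k}]$, $Q'=T[W_s[u^{2k}]]$ and $R=J+T_{k-1}$. Lemma 1 and (9) give

$$
\det(J+T_k)\le e^{Cd}\det(J+T_{k-1}).
$$

Iterating, and using $T_0\le J$, we obtain

$$
\det T_u\le e^{Cd}\det J. \tag{10}
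$$

We next compare $J$ with $\Gamma_u$. Let $\Pi$ be the Taylor polynomial of degree $p$ of $\phi_g$ at $z=0$, and let $0<\epsilon\le\delta$. Then

$$
\epsilon^{2p}J(g)\le\frac C\epsilon\int_0^\epsilon\|\Pi(z)\|^2dz
\le\frac C\epsilon\,\Gamma_u(g)+C\epsilon^{2p+2}\,T_u(g). \tag{11}
$$

The first step is the equivalence of norms on polynomials of degree $p$, applied to each coordinate. The second uses (B), and Lemma 2 for the Taylor remainder.

Choose a real basis of $V$ in which $T_u$ is the identity and $\Gamma_u=\operatorname{diag}(\lambda_j)$, where $0<\lambda_j\le C$. Apply (11) to the $j$th basis vector with $\epsilon=c\lambda_j^{1/(2p+3)}\le\delta$. This gives $J_{jj}\le C\lambda_j^{2/(2p+3)}$. By (10) and Hadamard's inequality,

$$
e^{-Cd}\le\prod_jJ_{jj}\le C^{2m}\Big(\prod_j\lambda_j\Big)^{2/(2p+3)}.
$$

Hence $\prod_j\lambda_j\ge e^{-Cd}$. By eigenvalue interlacing [14], $\det_F\Gamma_u/\det_FT_u$ is at least the product of the $2d$ smallest $\lambda_j$. The remaining ones are at most $C$, so this product is also at least $e^{-Cd}$. ∎

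**Counting Envelopes.** The transmitter can still send information by choosing the noise envelope $W_u$. We now bound the length of its description.

Fix an integer $r$ with $\kappa=2\pi r>(4p+2)\sigma$. For $\mathbf n\in\mathbb Z^{rd}$ define

$$
Q_{\mathbf n}(g)=\frac1r\sum_{j=0}^{rd-1}e^{n_j}|g(j/r)|^2,\qquad
\rho(\mathbf n)=\prod_{j=0}^{rd-1}\frac{c_0}{1+(n_j-n_{j-1})^2}.
$$

Here $n_{-1}=0$ and $c_0^{-1}=\sum_{l\in\mathbb Z}(1+l^2)^{-1}$. Each $Q_{\mathbf n}$ is positive definite on $V$, and $\rho$ is a probability distribution.

**Lemma 4.** *Let $n_j=\lceil\ln W_u(j/r)\rceil$. Then $T_u\le Q_{\mathbf n}\le eT_u$, and*

$$
-\ln\rho(\mathbf n)\le Cd+2\ln\ln(e+\|u\|^2).
$$

*Proof.* The frequencies of $W_u|g|^2$ are smaller than $\kappa$ in modulus. Its Riemann sum on the grid therefore equals its integral, which proves the first claim.

Put $\ell=\ln W_u$. Mahler's inequality [15] states that $M(R')\le(\deg R)M(R)$ for a polynomial $R$, where $M$ is the geometric mean of the modulus on the unit circle. Apply it to $R(e^{2\pi it/d})=e^{i\kappa t}W_u(t)$, which has degree at most $2rd$. Since $\frac{2\pi}d|R'|=W_u\sqrt{\kappa^2+\ell'^2}$, we obtain

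$$
\int_0^d\ln\big(1+\ell'(t)^2/\kappa^2\big)\,dt\le d\ln4. \tag{12}
$$

By (6), $e^{t^2/s}W_u(t)$ is a positive mixture of real exponentials in $t$, so it is log-convex. Thus $\ell''\ge-2/s$. For $t,v$ in the same cell $[(j-1)/r,j/r]$, this gives

$$
\ell'(v-1)-4/s\le\ell'(t)\le\ell'(v+1)+4/s .
$$

Consequently, for $j\ge1$ and every $v$ in that cell,

$$
|n_j-n_{j-1}|\le C+|\ell'(v-1)|+|\ell'(v+1)|.
$$

Apply $x\mapsto\ln(1+x^2)$, average over $v$ and sum over $j$. By (12), the sum is at most $Cd$.

Finally, $|u(w)|\le Ce^{\sigma|\operatorname{Im}w|}\|u\|$, so $0\le n_0\le C\ln(e+\|u\|^2)$. This bounds the term $j=0$. ∎

**Capacity Bounds.** Independent circular Gaussian symbols of power $S$ satisfy

$$
\frac1dI(X;Y)\ge I_0(S):=\ln\Big(1+\frac{dS}{\mathbb E\|Y-X\|^2}\Big). \tag{13}
$$

This is the usual Gaussian bound. It holds because $\mathbb E[Y|X]=X$: estimate $X$ by the best multiple of $Y$, and bound the entropy of the error by its variance. Our main result says that the best such bound is optimal up to a constant.

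**Theorem 1.** *Assume (A) and (B), and fix $p\ge1$. Put $S_*=\min(S,1/\gamma)$. There is a constant $K$, depending only on $p,\sigma,\beta,\psi,\nu$, such that the channel (3) satisfies*

$$
-K\le\mathcal C_d(S)-\ln\Big(1+\frac{S_*}N\Big)\le K+\frac2d\ln\ln(e+\gamma dS)
$$

*for all $d$ and all $S,N,\gamma>0$. The lower bound holds with $I_0(S_*)$ in place of $\mathcal C_d(S)$. In particular,*

$$
\sup_{S>0}\mathcal C(S)\le\ln\Big(1+\frac1{\gamma N}\Big)+K .
$$

*Proof.* Take $\gamma=1$ and put $A=N+S_*$. Let $q_{\mathbf n}$ be the centred Gaussian law on $F$ with covariance form $\frac A2Q_{\mathbf n}$, and let $q=\sum\rho(\mathbf n)q_{\mathbf n}$.

We use the duality bound $I(X;Y)\le\mathbb E\,D(P_{Y|u}\|q)$, valid for any output law $q$ [16]. With $\mathbf n=\mathbf n(u)$ from Lemma 4, it gives

$$
I(X;Y)\le\mathbb E\big[-\ln\rho(\mathbf n)+D(P_{Y|u}\|q_{\mathbf n})\big]. \tag{14}
$$

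With all forms restricted to $F$, the Gaussian divergence equals

$$
d\ln\frac AN+\frac12\ln\frac{\det_FQ_{\mathbf n}}{\det_F\Gamma_u}
+\frac N{2A}\operatorname{tr}(Q_{\mathbf n}^{-1}\Gamma_u)-d
+\frac1A\sup_{0\ne g\in F}\frac{\langle u,g\rangle^2}{Q_{\mathbf n}(g)} .
$$

Lemmas 3 and 4 bound the second and third terms by $Cd$. By the Cauchy–Schwarz inequality, the supremum is at most

$$
\int_0^d\frac{|u|^2}{W_u}\,dt\le\int_0^d\min(|u|^2,1)\,dt .
$$

Its expectation is at most $dS_*\le dA$. Insert these estimates and Lemma 4 into (14). Jensen's inequality for the concave function $\ln\ln(e+x)$ then gives the upper bound.

For the lower bound, use Gaussian symbols of power $S_*\le1$. By Bessel's inequality, $u(w)$ is Gaussian with variance at most $Ce^{2\sigma|\operatorname{Im}w|}$. Thus (6) gives $\mathbb EW_u(t)\le C$, and

$$
\mathbb E\|Y-X\|^2=\frac N2\,\mathbb E\operatorname{tr}_F\Gamma_u\le CN\sum_k\mathbb E\,T_u(f_k)\le CNd .
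$$

Now apply (13). ∎

**Ripple Gain.** Assumption (A) cannot be dropped. Take $p=1$, $\beta=0$, $\gamma=\psi=1$, uniform $\nu$, and rectangular pulses one symbol long. The channel (4) is then memoryless. For large $|x|$, both eigenvalues of its covariance are of order $N|x|^4$.

Use a ripple distribution with $n$ equally likely rings of unit width and radii $R,R^2,\dots,R^n$. On ring $\alpha$, the ratio $\ln|Y|/\ln R$ tends to $2\alpha$ in probability as $R\to\infty$. By Fano's inequality the rate is at least $\ln n-o(1)$, so the capacity is unbounded. This is the signalling by orders of magnitude familiar from noncoherent fading [16]. Lemma 4 is what prevents it for band-limited pulses.

We have not optimized the constant $K$. At low noise, a separate argument gives a small explicit ceiling that does not depend on the dispersion.

From now on let $p=1$ and use sinc pulses, so that $d$ is odd and $F=V=V_\pi$. We treat the models (4) and (5) together, and we do not need (B). For model (4), define $\mu(dy)=\psi(y)\nu([y,1])\,dy$. In both cases put $\bar\gamma=\gamma\mu([0,1])$, and assume $\bar\gamma>0$.

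**Theorem 2.** *For sinc pulses, every $\beta$ and every odd $d$, both first-order models (4) and (5) satisfy*

$$
\mathcal C_d(S)\le\ln\frac{0.45}{\bar\gamma N}+C\big(\sqrt\theta+\theta\big),\qquad
\theta=\bar\gamma N+\bar\gamma S\sqrt{\bar\gamma N}.
$$

*Proof.* Rescale so that $\bar\gamma=1$. Then $\hat\mu=\gamma\mu$ is a probability measure. Let $B=I+iP\int G_y\,\hat\mu(dy)$, acting on $V$, and let $\Gamma$ be the form of either model. With $h=ig$, we have $\Gamma(g)\ge\|Bh\|^2$. This is an equality for (5), and it follows from Jensen's inequality for (4).

Put $\omega=(3-4i)/5$, which has modulus one. Then

$$
\langle\omega Bh,h\rangle=\iint\Big[\Big(\tfrac35+\tfrac85|u_y|^2\Big)|h_y|^2+\operatorname{Re}\big(i\omega u_y^2\bar h_y^2\big)\Big]dt\,\hat\mu(dy). \tag{15}
$$

As a form in $h_y(t)\in\mathbb R^2$, the bracket has eigenvalues $\frac35+(\frac85\pm1)|u_y(t)|^2$. Its determinant is $\Lambda(u_y(t))$, where

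$$
\Lambda(a)=\tfrac3{25}(1+|a|^2)(3+13|a|^2).
$$

For each $y$ and each offset $t\in[0,1]$, the map $h\mapsto(h_y(k+t))_{k=0}^{d-1}$ is unitary. Thus (15) is an average over $y$ and $t$ of positive forms with determinants $\prod_k\Lambda(u_y(k+t))$.

If a real matrix has a positive definite symmetric part, its determinant is at least that of this part [14]. Apply this to $\omega B$, and then use the concavity of $\ln\det$:

$$
\tfrac12\ln\det\Gamma\ge\ln|\det B|\ge\iint\ln\Lambda(u_y(t))\,dt\,\hat\mu(dy). \tag{16}
$$

Direct integration gives $\int_{\mathbb C}d^2a/\Lambda(a)=\pi Z$ with $Z=\frac56\ln\frac{13}3$, and $Z/e<0.45$. Apply the duality bound with the output density $\prod_k[\pi Z\Lambda(Y_y(k+t))]^{-1}$, where $Y_y=D_yY$, and average over $y$ and $t$. The entropy of $Y$ given $u$ is $d\ln(\pi eN)+\frac12\ln\det\Gamma$. Hence, by (16),

$$
\frac1dI(X;Y)\le\ln\frac Z{eN}+\frac1d\,\mathbb E\iint\ln\frac{\Lambda(Y_y(t))}{\Lambda(u_y(t))}\,dt\,\hat\mu(dy). \tag{17}
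$$

The integrand is at most $4\ln(1+3|Y_y(t)-u_y(t)|)$. It remains to bound its mean using only the average power.

Let $f(t)=d^{-1}\sum_{|l|<d/2}e^{2\pi ilt/d}$, and let $|t|_d$ be the distance from $t$ to $d\mathbb Z$. Summation by parts gives $|D_yf(t)|\le C/(1+|t|_d)$ for $|y|\le1$. Put

$$
b_k=\max\{|u_y(t)|^2:\ 0\le y\le1,\ k\le t\le k+1\}.
$$

Derivatives in $y$ and $t$ act as bounded Fourier multipliers on $V$. Sobolev's inequality on unit squares therefore gives $\sum_kb_k\le C\|u\|^2$.

The variance of $Y_y(t)$ given $u$ is $v=\frac N2(\Gamma(g)+\Gamma(ig))$, where $g=D_{-y}f(\cdot-t)$ has unit norm. In either model,

$$
v\le CN\Big(1+\sup_{0\le y'\le1}\big\||u_{y'}|^2D_{y'}g\big\|^2\Big)\le CN\Big(1+\sum_k\frac{b_k^2}{|t-k|_d^2}\Big).
$$

Put $L=\ln(1+v)$. The function $\ln(1+x)$ is subadditive, and $\int_{\mathbb R}\ln(1+a^2/t^2)\,dt=2\pi a$ for $a\ge0$. Hence

$$
\int_0^dL\,dt\le CNd+C\sqrt N\,\|u\|^2,
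$$

whose expectation is at most $C\theta d$. Given $u$, the integrand in (17) has mean at most $4\ln(1+3\sqrt v)\le C(\sqrt L+L)$. One more use of Jensen's inequality completes the proof. ∎

We now compare this ceiling with the Gaussian peak. Sum (4) or (5) over the real basis $\{f_k,if_k\}$. The terms linear in $\gamma$ cancel, because $G_y$ is symmetric for $\langle\cdot,\cdot\rangle$. Therefore (13) takes the form used in [5]:

$$
I_0(S)=\ln\Big(1+\frac S{N(1+C_{nl}S^2)}\Big),\qquad
\max_SI_0=\ln\Big(1+\frac1{2N\sqrt{C_{nl}}}\Big).
$$

Our $C_{nl}$ includes the phase-rotation terms, which [5] leaves out of this constant.

Over the same basis, $\sum_h\|G_yh\|^2=10\int|u_y|^4dt$, which has mean $20dS^2$ for Gaussian symbols. Minkowski's inequality gives $C_{nl}\le10\bar\gamma^2$ for the reduced model. For (4) with $\psi=1$ and uniform $\nu$, it gives $C_{nl}\le\frac{10}3\gamma^2=\frac{40}3\bar\gamma^2$.

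Fix the link and $\gamma$, and let $N\to0$ with $S=o(N^{-1/2})$. By Theorem 2, the gain of any input over $\max I_0$ in the reduced model is at most

$$
\log_2\big(0.9\sqrt{10}\big)+o(1)<1.51\ \text{bits per symbol},
$$

uniformly in the frame length. For (4) with $\psi=1$ and uniform $\nu$, it is at most $\log_2(0.9\sqrt{40/3})+o(1)<1.72$ bits.

In conclusion, under (A) and (B) the nonlinear Shannon limit of the signal-noise model is its capacity at unlimited power, up to an additive constant, at every finite perturbative order. Bounds that increase with power, as in [5], are compatible with this, but in the channel (3) they must saturate. The proof of Theorem 1 uses both the distributed noise and the out-of-band noise. For the reduced model we have proved only Theorem 2, which is not uniform in power. Like the bounds of [5], our results concern perturbative models, and they do not determine the high-power capacity of the exact equation (1).

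**References**

[1] C. E. Shannon, A mathematical theory of communication, *Bell Syst. Tech. J.* **27**, 379–423, 623–656 (1948).

[2] P. P. Mitra and J. B. Stark, Nonlinear limits to the information capacity of optical fibre communications, *Nature* **411**, 1027–1030 (2001).

[3] D. Rafique and A. D. Ellis, Impact of signal-ASE four-wave mixing on the effectiveness of digital back-propagation in 112 Gb/s PM-QPSK systems, *Opt. Express* **19**, 3449–3454 (2011).

[4] E. Agrell, A. Alvarado, G. Durisi and M. Karlsson, Capacity of a nonlinear optical channel with finite memory, *J. Lightwave Technol.* **32**, 2862–2876 (2014).

[5] M. Sorokina, S. Sygletos and S. Turitsyn, Ripple distribution for nonlinear fibre-optic channels, arXiv:1610.06937 (2016).

[6] G. Kramer, M. I. Yousefi and F. R. Kschischang, Upper bound on the capacity of a cascade of nonlinear and noisy channels, arXiv:1503.07652 (2015).

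[7] G. Kramer, Autocorrelation function for dispersion-free fiber channels with distributed amplification, arXiv:1705.00454 (2017).

[8] A. V. Reznichenko, A. I. Chernykh, S. V. Smirnov and I. S. Terekhov, The log log growth of channel capacity for nondispersive nonlinear optical fiber channel in intermediate power range. Extension of the model, arXiv:1810.00513 (2018).

[9] K. Keykhosravi, G. Durisi and E. Agrell, Accuracy assessment of nondispersive optical perturbative models through capacity analysis, *Entropy* **21**, 760 (2019).

[10] M. Sefidgaran and M. Yousefi, Lower bound on the capacity of the continuous-space SSFM model of optical fiber, arXiv:2011.11341 (2020).

[11] T. Koch, A. Lapidoth and P. P. Sotiriadis, Channels that heat up, arXiv:0805.4583 (2008).

[12] P. Kazakopoulos and A. L. Moustakas, Spectral efficiency expression for the non-linear Schrödinger channel in the low noise limit using scattering data, arXiv:2502.17702 (2025).

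[13] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space* (American Mathematical Society, 1970).

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. (Cambridge University Press, 2013).

[15] K. Mahler, On the zeros of the derivative of a polynomial, *Proc. R. Soc. Lond. A* **264**, 145–154 (1961).

[16] A. Lapidoth and S. M. Moser, Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels, *IEEE Trans. Inf. Theory* **49**, 2426–2467 (2003).
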